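# A Short Proof of Necessary Conditions for Convex Control Problems with Active Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khlopin and Belyakov obtained a maximum principle for weakly overtaking optimal processes in a problem with active infinite horizon, dynamics $\dot x=u'$, and closed convex control sets that are measurable in time. This note gives a short direct proof of their theorem. The multipliers are found on the whole half-line at once, by minimizing one integral over a compact set of monotone functions. If the minimizer violated the maximum condition, its projection onto the shifted control sets would improve the process. The proof needs only Helly's selection theorem, dominated convergence and projection onto a convex set, and it removes two hypotheses from the half-line statement. Their consumption example is also treated directly, with three formulas for the terminal action amended.

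**Keywords:** active infinite horizon, weakly overtaking optimality, maximum principle, state constraint, metric projection

## 1. Introduction

In a problem with active infinite horizon, introduced by Khlopin and Belyakov [9], the controller also selects an action to be taken when the process stops. The main result of [9], its Theorem 1, is a maximum principle for the convex case with the simplest dynamics. The proof there, the only one known to me, follows Halkin's truncation scheme [6]. It fixes the right endpoint on a finite interval and invokes the general maximum principle for upper semicontinuous state constraints [1; 8]. It then analyzes the sign of the resulting multipliers, makes their normalization independent of the interval by means of a unique normal, and passes to the limit. Convex problems with state constraints can also be approached through duality with adjoint arcs of bounded variation [12].

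The proof in Section 3 replaces these steps by one minimization. It uses no finite-horizon maximum principle, separation or duality theorem, representation of functionals by measures, or measurable selection theorem.

The ingredients have a history. The integrand being minimized is Fukushima's regularized gap function [3], and the formula for its gradient goes back to Moreau [11]. The alternative "a multiplier or an improving direction" is modeled on the familiar least-norm proof of Gordan's theorem [4]. He and Pagès [7] minimize over monotone shadow prices in consumption problems with borrowing constraints. Projections also give an elementary multiplier rule in finite dimensions, through a primal penalty [5]. Helly's theorem is already used in [9], for the passage to the limit.

Section 2 states the problem. Section 4 revisits the example of [9] and is not needed for the main theorem.

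## 2. The general statement

We consider problem (3.1)–(3.4) of [9]:

$$
\begin{aligned}
\text{maximize }\ & J(T)\triangleq w''+\int_0^T u''(t)\,dt+v''(T)\quad\text{as }T\uparrow\infty\\
\text{s.t. }\ &\dot x(t)=u'(t),\quad u(t)=(u',u'')(t)\in U(t)\subset\mathbb R^{n+1}\ \text{ a.e.};\\
&x(0)=w',\quad w=(w',w'')\in W\subset\mathbb R^{n+1};\\
&v(T)=(v',v'')(T)\in V(T)\subset\mathbb R^2,\quad x_i(T)+v'(T)\le0\quad\forall\, T\ge0,\ i\in I.
\end{aligned}
$$

Here $I$ is a fixed nonempty subset of $\{1,\dots,n\}$. In [9] the last constraint is written as $x+v'\le0$. The proof there takes $I=\{1\}$, while the coordinatewise reading is $I=\{1,\dots,n\}$. Both are covered.

We assume that

**(H)** the sets $W$ and $U(t)$ are closed and convex, and $U$ is Lebesgue measurable, so that $t\mapsto\operatorname{dist}(q,U(t))$ is measurable for every $q$.

A process $(x,w,u,v)$ is *admissible* if it satisfies the constraints, with $x$ locally absolutely continuous, $u$ locally summable and $v$ measurable. An admissible process with payoff $\hat J$ is *weakly overtaking optimal* [2] if

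$$\limsup_{T\to\infty}\,[\hat J(T)-J(T)]\ge0$$

for the payoff $J$ of every admissible process.

## 3. Necessary conditions

For an admissible process $(\hat x,\hat w,\hat u,\hat v)$ put

$$g(\tau)\triangleq\max_{i\in I}\hat x_i(\tau)+\limsup_{s\to\tau}\hat v'(s),\qquad K\triangleq\{\tau\ge0\mid g(\tau)=0\},$$

where $s=\tau$ is allowed in the upper limit (see Remark 2). The function $g$ is upper semicontinuous. Since $\hat x$ is continuous, $\hat x_i+\hat v'\le g\le0$ for $i\in I$. Write $H(p,\lambda,a)\triangleq\langle p,a'\rangle+\lambda a''$ for $a=(a',a'')\in\mathbb R^{n+1}$.

**Theorem 1.** *Assume (H), and let $(\hat x,\hat w,\hat u,\hat v)$ be weakly overtaking optimal. Then there exist $\hat\lambda\ge0$ and $\hat p:\mathbb R_+\to\mathbb R^n$ such that*

*(i) each $\hat p_i$ is nonpositive and nondecreasing, and $\hat\lambda-\sum_i\hat p_i(0)=1$;*

*(ii) $\hat p$ is constant on every interval on which $g<0$;*

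*(iii) the maximum conditions hold:*

$$\max_{a\in W}H(\hat p(0),\hat\lambda,a)=H(\hat p(0),\hat\lambda,\hat w),\tag{3.1}$$

$$\max_{a\in U(t)}H(\hat p(t),\hat\lambda,a)=H(\hat p(t),\hat\lambda,\hat u(t))\quad\text{for almost all }t\ge0.\tag{3.2}$$

*If, moreover, $\hat w''\ne\sup_{a\in W}a''$, then $\hat p(0)\ne0$.*

**Remark 1.** This contains both parts of [9, Theorem 1]. The first part asks for (ii) and (iii) on $[0;T]$, with $\hat p$ nondecreasing and $\hat\lambda+|\hat p(0)|+|\hat p(T)|>0$. It follows by restriction.

The second part asks for a nonpositive $\hat p$ on $\mathbb R_+$ with $\hat p(0)\neq0$. It assumes that $\hat u(t)+\mathbb R^n_+\times(-\mathbb R_+)\subset U(t)$ a.e., that the unit normal to $W$ at $\hat w$ is unique, and that $\hat w''\ne\sup_{a\in W}a''$. Only the last assumption is needed here, and nothing is required of $V$.

*Proof.* Changing $U$ on a null set, we may assume that $\hat u(t)\in U(t)$ for all $t$. To treat (3.1) and (3.2) together, put

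$$D(0)\triangleq W-\hat w,\qquad D(t)\triangleq U(t)-\hat u(t)\ \ (t>0),\qquad\mu\triangleq\delta_0+e^{-t}dt,$$

where $\delta_0$ is the unit mass at $0$. Each $D(t)$ is closed, convex and contains $0$.

The nearest-point projection $\pi_t$ onto $D(t)$ is continuous and satisfies

$$\langle q-\pi_t(q),\,a-\pi_t(q)\rangle\le0\qquad\forall a\in D(t).\tag{3.3}$$

Taking $a=0$ gives $|\pi_t(q)|^2\le\langle q,\pi_t(q)\rangle$, and hence $|\pi_t(q)|\le|q|$. Define

$$\varphi_t(q)\triangleq\max_{a\in D(t)}\Big[\langle q,a\rangle-\tfrac12|a|^2\Big]=\tfrac12|q|^2-\tfrac12\operatorname{dist}^2(q,D(t)).$$

The maximum is attained at $\pi_t(q)$, so

$$\langle k,\pi_t(q)\rangle\le\varphi_t(q+k)-\varphi_t(q)\le\langle k,\pi_t(q+k)\rangle .$$

Thus $\nabla\varphi_t=\pi_t$. By (H), $\varphi_t(q)$ is measurable in $t$ and continuous in $q$. So for any measurable $\psi$ the function $\varphi_t(\psi(t))$ is measurable, and so is $\pi_t(\psi(t))$, as a limit of difference quotients.

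**Step 1: the choice of multipliers.** Let $M$ be the set of all functions $\psi(t)=(p(t),\lambda)$, with a constant $\lambda\ge0$, that satisfy (i) and (ii). This set is convex, contains $(0,1)$, and is closed under pointwise limits. Its elements satisfy $|\psi(t)|\le1$.

By Helly's theorem, a uniformly bounded sequence of nondecreasing functions has a subsequence converging at every point. Apply this to a minimizing sequence for

$$\Phi(\psi)\triangleq\int_{\mathbb R_+}\varphi_t(\psi(t))\,d\mu,\qquad\psi\in M.$$

The integrand lies in $[0;\frac12]$, so by dominated convergence $\Phi$ attains its minimum at some $\hat\psi=(\hat p,\hat\lambda)\in M$. Put

$$d(t)\triangleq\pi_t(\hat\psi(t)),\qquad m\triangleq\int|d|^2\,d\mu .$$

For $\psi\in M$, the right derivative of $\Phi(\hat\psi+\varepsilon(\psi-\hat\psi))$ at $\varepsilon=0$ is nonnegative. The difference quotients of the integrand are bounded by $2$, so we may differentiate under the integral. Together with $\langle\hat\psi,d\rangle\ge|d|^2$, this gives

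$$\int\langle\psi,d\rangle\,d\mu\ \ge\ \int\langle\hat\psi,d\rangle\,d\mu\ \ge\ m\qquad\forall\psi\in M.\tag{3.4}$$

**Step 2: $m=0$.** Define a continuous function $(\xi,\zeta):[0;\infty]\to\mathbb R^n\times\mathbb R$ by

$$(\xi,\zeta)(\tau)\triangleq d(0)+\int_0^\tau e^{-t}d(t)\,dt .$$

Note that $|\xi|\le2$. Besides $(0,1)$, the set $M$ contains $(-e_i\mathbf 1_{[0;\tau]},0)$ for each coordinate vector $e_i$ and each $\tau\in K\cup\{\infty\}$. Substituting these elements into (3.4), we get

$$\zeta(\infty)\ge m,\qquad\xi_i(\tau)\le-m\quad\forall\, i,\ \tau\in K\cup\{\infty\}.\tag{3.5}$$

Suppose that $m>0$. By (3.5), the closed set $E\triangleq\{\tau\ge0\mid\max_i\xi_i(\tau)\ge0\}$ is bounded and does not meet $K$. Since $g$ is upper semicontinuous and negative on the compact set $E$, there is $\varepsilon\in(0;1]$ with $g\le-2\varepsilon$ on $E$. Consider the process

$$x=\hat x+\varepsilon\xi,\qquad w=\hat w+\varepsilon d(0),\qquad u(t)=\hat u(t)+\varepsilon e^{-t}d(t),\qquad v=\hat v.$$

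By convexity, $w\in W$ and $u(t)\in U(t)$ a.e. For $i\in I$ we have $x_i+v'\le g+\varepsilon\xi_i$. The right side is nonpositive on $E$ by the choice of $\varepsilon$, and off $E$ because $\xi_i<0$ there. So the process is admissible. But

$$J(T)-\hat J(T)=\varepsilon\zeta(T)\to\varepsilon\zeta(\infty)\ge\varepsilon m>0,$$

which contradicts optimality.

Hence $m=0$, that is, $d(0)=0$ and $d(t)=0$ a.e. At every such $t$, inequality (3.3) reads $\langle\hat\psi(t),a\rangle\le0$ for all $a\in D(t)$. This is (3.1) and (3.2). Finally, if $\hat p(0)=0$, then $\hat\lambda=1$, and (3.1) gives $\hat w''=\sup_{a\in W}a''$. $\square$

**Remark 2.** The value $s=\tau$ must be allowed in the upper limit, both here and in [9]. Take $n=1$, $W=U(t)=\{a''\le a'\}$ for $t\le1$, and $U(t)=\{a''\le0\}$ for $t>1$. Let $V(1)=\{(0,0)\}$ and $V(T)=\{(-1,0)\}$ for $T\ne1$.

Then $J(T)\le x(1)\le0$ for $T\ge1$, so $\hat w=0$, $\hat u\equiv0$ is optimal. All the assumptions listed in Remark 1 hold. Conditions (3.1) and (3.2) force $\hat p=-\hat\lambda$ on $[0;1)$ and $\hat p=0$ on $(1;\infty)$. So $\hat p$ jumps at $1$ whenever $\hat p(0)\ne0$, although the punctured upper limit of $\hat v'$ equals $-1$ everywhere.

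## 4. Example

The consumer's problem of [9, Section 4] has interest rate $r$, discount rate $\varrho$, wealth $y(T)=AT+B$ with $A\ge0$ and $B>0$, and utility $h(a)=a^{1-\theta}/(1-\theta)$ with $\theta\ge0$ and $\theta\ne1$. Put $c(t)=e^{-rt}u(t)$, $b(T)=e^{-rT}v(T)$ and $\sigma=\varrho-(1-\theta)r$. The problem becomes

$$
\begin{aligned}
\text{maximize }\ &J(T)=P(T)+e^{-\sigma T}h(b(T)),\qquad P(T)\triangleq h(w)+\int_0^Te^{-\sigma t}h(c(t))\,dt,\\
\text{s.t. }\ &\dot x=c,\quad x(0)=w,\quad w,c,b\ge0,\quad x+b\le y.
\end{aligned}
$$

Admissible processes have finite $J(T)$ for all $T$. In particular, $w>0$ and $b>0$ when $\theta>1$. Below, $\delta(T)$ denotes a nonnegative function with $\liminf_{T\to\infty}\delta(T)=0$.

**Theorem 2.** *Let $(\hat w,\hat c,\hat b)$ be weakly overtaking optimal.*

*For $\sigma>0$:*

- *if $\theta=0$, or if $0<\theta<1$ and $A\ge B$, then $(\hat w,\hat c,\hat b)=(B,A,0)$;*
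- *if $\theta>0$ and $A=0$, then $\hat w=\sigma B/(\sigma+\theta)$, $\hat c(t)=\hat we^{-\sigma t/\theta}$ and $\hat b(T)\to0$;*
- *if $0<\theta<1$ and $0<A<B$, then $\hat c(t)=\max(\hat we^{-\sigma t/\theta},A)$ and $\hat b(T)=0$ for $T\ge\frac\theta\sigma\ln\frac{\hat w}A$, where $\hat w$ is the unique root in $(A;B)$ of*
$$\theta\big(A-w+A\ln(w/A)\big)=\sigma(w-B);\tag{4.1}$$
- *the case $\theta>1$, $A>0$ is impossible.*

*For $\sigma=0$:*

- *if $\theta=0$, then $\hat b=y-\hat x-\delta$;*
- *if $\theta>0$, then $B=2A$ and $(\hat w,\hat c,\hat b)=(A,A,A-\delta)$;*
- *conversely, in these two cases every admissible process of the stated form is weakly overtaking optimal.*

*For $\sigma<0$: $\theta<1$ and $(\hat w,\hat c,\hat b)=(0,0,\,y-e^{\sigma T}y^\theta\delta)$.*

*In particular, $\hat x$ is concave unless $\theta=\sigma=0$.*

**Remark 3.** This is [9, Theorem 2] with three amendments to the terminal action. For $\sigma>0$, $0<\theta<1$ and $0<A<B$, that theorem states $\hat v=0$ for all $T$. This is not forced while $\hat x<y$, because optimality does not depend on the values of $\hat v$ on a bounded interval. For $\sigma=0$, it prints $e^{-rT}y-\hat x-\delta$ and $e^{rT}A-\delta$. The exact expressions for $\hat v$ are $e^{rT}(y-\hat x-\delta)$ and $e^{rT}(A-\delta)$.

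*Proof.* Put $\Gamma(a,z)\triangleq h(a)+h'(a)(z-a)-h(z)\ge0$, where $h'$ is the derivative of $h$. For $\theta>0$, this vanishes only at $z=a$.

**The case 1: $\sigma>0$.** We use the standard concavity comparison [10]. Equation (4.1) has exactly one root in $(A;B)$: on $[A;B]$ its left side decreases from $0$, and its right side increases to $0$.

Let $(w_*,c_*)$ be the pair listed in the theorem. For $\theta>1$ and $A>0$, use the formulas listed for $0<\theta<1$. Let $x_*$ and $P_*$ correspond to this pair, and note that $P_*(\infty)$ is finite. Put

- $\tau=0$ if $w_*=B$;
- $\tau=\infty$ if $A=0<\theta$;
- $\tau=\frac\theta\sigma\ln\frac{w_*}A$ otherwise, in which case (4.1) says that $x_*(\tau)=y(\tau)$.

Integration shows that $x_*\le y$, that $x_*=y$ on $[\tau;\infty)$, and that $x_*(T)\to B$ if $\tau=\infty$.

Define $q(0)\triangleq h'(w_*)$ and $q(t)\triangleq e^{-\sigma t}h'(c_*(t))$ for $t>0$. This function is positive, nonincreasing, and constant on $[0;\tau)$. So the measure $-dq$, including a possible atom at $0$, is carried by the set where $x_*=y$. For any admissible process, integration by parts gives

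$$P_*(T)-P(T)=\Gamma(w_*,w)+\int_0^Te^{-\sigma t}\Gamma(c_*,c)\,dt+\int_{[0;T]}(y-x)\,(-dq)+q(T)(x_*-x)(T).$$

The first three terms are nonnegative and nondecreasing in $T$, and the last has nonnegative lower limit. The limit $P(\infty)$ exists because $h$ has constant sign. If $P(\infty)\ge P_*(\infty)$, the first three terms vanish, and therefore $(w,c)=(w_*,c_*)$. For $\theta>0$ this follows from the first two terms, and for $\theta=0$ from the third.

For $0<k<1$, the process $(kw_*,kc_*,(1-k)B)$ is admissible, and its payoff tends to $k^{1-\theta}P_*(\infty)$. Also,

$$\hat J(T)\le\hat P(T)+e^{-\sigma T}h(y(T))=\hat P(T)+o(1).$$

By optimality, $\hat P(\infty)\ge k^{1-\theta}P_*(\infty)$. Letting $k\uparrow1$, we obtain $(\hat w,\hat c)=(w_*,c_*)$. The claims on $\hat b$ follow from $0\le\hat b\le y-x_*$. For $\theta>1$ and $A>0$, they contradict $\hat b>0$.

**The case 2: $\sigma=0$.** If $\theta=0$, then $J=x+b\le y$, with equality for $(0,0,y)$. So optimality is equivalent to $\liminf(y-\hat x-\hat b)=0$.

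*Let $\theta>0$ and $A>0$.* Put $G\triangleq\Gamma(A,\cdot)$. Then $J(T)=C(T)-L(T)$, where $C$ does not depend on the process and

$$L(T)\triangleq G(w)+\int_0^TG(c)\,dt+G(b(T))+h'(A)(y-x-b)(T).$$

All four terms are nonnegative.

Fix $w\in(0;B)$ and a large $N$. Take $c=A+(B-w-A)/N$ on $[0;N]$, $c=A$ afterwards, and $b=y-x$. Then $b$ moves linearly from $B-w$ to $A$ and stays there, so the process is admissible. For $T\ge N$ it has $L(T)=G(w)+O(1/N)$, because $G(A)=G'(A)=0$. Optimality therefore gives

$$\liminf_{T\to\infty}\hat L(T)\le\inf_{0<w<B}G(w)=G(\min(A,B)).$$

Since $\hat w\le B$, it follows that $\hat w=\min(A,B)$ and $\hat c=A$. Moreover, $\hat b\to A$ and $y-\hat x-\hat b\to0$ along some sequence $T_j\uparrow\infty$. As $y-\hat x\equiv B-\hat w$, we get $B-\min(A,B)=A$. Hence $B=2A$ and $\hat b=A-\delta$. Conversely, such a process has $\liminf\hat L=0$, and it is optimal because $L\ge0$.

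*Let $\theta>0$ and $A=0$.* Suppose that $\hat x\not\equiv0$. Then, for some $a>0$, either $\hat c\ge4a$ on a bounded set of measure $\ell>0$, or $\hat w\ge4a$, in which case we put $\ell=1$. Since $\hat c$ is summable on $\mathbb R_+$, we have $\hat c\le a$ on a later bounded set of measure $\ell$.

Lower the control by $a$ in the first place and raise it by $a$ in the second. The arc does not increase, so the process stays admissible. For all large $T$ its payoff grows by at least $\ell a\,(h'(2a)-h'(3a))>0$, a contradiction.

Hence $\hat x\equiv0$, which forces $\theta<1$. But then $\hat J\le h(B)<2h(B/2)$, and the right side is the payoff of $(B/2,0,B/2)$. So no optimal process exists.

**The case 3: $\sigma<0$.** Suppose that $\hat x(N)=2a>0$ for some $N$. Halve $\hat w$ and $\hat c|_{[0;N]}$, and add $a$ to $\hat b(T)$ for $T\ge N$. The new process is admissible. For $T\ge N$, the term $P$ changes by a finite constant, while the terminal term gains at least $ae^{-\sigma T}y^{-\theta}(T)\to\infty$. This contradicts optimality, so $\hat x\equiv0$ and $\theta<1$.

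The payoff $J$ of $(0,0,y)$ now satisfies

$$J-\hat J=e^{-\sigma T}\big(h(y)-h(\hat b)\big)\ge e^{-\sigma T}y^{-\theta}(y-\hat b)\ge0.$$

By optimality, $\delta\triangleq e^{-\sigma T}y^{-\theta}(y-\hat b)$ has lower limit zero.

Finally, $\hat c$ is nonincreasing in every case except possibly $\theta=\sigma=0$, so $\hat x$ is concave. $\square$

## 5. Conclusion

For the dynamics $\dot x=u'$ with closed convex measurable control sets, multipliers on the whole half-line are obtained by minimizing a single integral. The first-order condition for this minimum supplies the only variation that the proof needs. The argument relies on convexity and on the dynamics and running payoff being independent of the state. It does not address the general nonlinear problem formulated in [9, Section 2].
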